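# Censored likelihood tests when the region of interest is chosen from the data

Claude

*Autonomous unpublished manuscript*

**Abstract.** For independent, identically distributed observations, the censored likelihood rule gives the optimal test between two density forecasts on a fixed region. We determine how far this extends when the region is selected from a countable family after seeing the data. The price of selection is the critical value that must be conceded, in the worst case over the two forecasts, by any procedure which controls the familywise error. We show that it is bounded in the sample size $n$, of order $\log n$, or infinite for every $n$. The case is decided by two combinatorial parameters: the breadth of the family and an overlap number of the complements. If only regions with forecast probabilities below a fixed $a<1$ are admitted, the price is bounded, logarithmic or linear. In that setting, the worst price over families of breadth at most $b$, $b\ge2$, at level $\alpha\le 1/6$ is
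$$\log(1/\alpha)+b\log\big(1+b^{-1}\log(1/\alpha)\big)+O_a(b).$$
The upper bounds are attained by censored likelihood tests and need no conditions on the densities.

## 1 Introduction

Users of density forecasts in finance, economics and meteorology often care about only part of the range of outcomes. Proper weighted scoring rules (Diks et al., 2011; Gneiting and Ranjan, 2011) compare forecasts on such a region. They avoid the forecaster's dilemma of Lerch et al. (2017), which arises when evaluation is confined to cases with an extreme outcome.

Holzmann and Klar (2016) interpreted this comparison as a test between two hypotheses which specify the density on the region only. They proved that the censored likelihood rule of Diks et al. (2011) gives a minimax test, and the most powerful test based on a localizing score. By the localized Neyman–Pearson lemma of de Punder et al. (2026), this test is uniformly most powerful. Hence nothing more can be gained for a fixed region.

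In applications, however, one tries many thresholds, looks at both tails, or inspects several portfolios, and then reports a region where the forecasts differ. Selection thus returns, now acting on the region. For nested regions it is harmless, by Ville's (1939) martingale inequality.

In this paper we classify all countable families of regions by the price of this selection. A bounded price requires two conditions, which together are also sufficient. One concerns the regions themselves. The other is a covering property of their complements, and is needed because censoring averages the likelihood ratio over the complement. Both tails of a real variable may be searched at a bounded price, whereas intervals cost $\log n$. For the regions on which at least one of two variables exceeds its threshold, no finite critical value is valid for all forecasts. The lower bounds apply to arbitrary tests, whether or not they come from a scoring rule.

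The closest earlier results are in learning theory. If one forecast vanishes on the regions, our statistic measures the largest region that contains no observation. Quantities of this kind govern empirical risk minimization, for which the star number (Hanneke and Yang, 2015) decides whether a logarithmic factor is present (Hanneke, 2016; Zhivotovskiy and Hanneke, 2018). Our logarithmic and linear lower bounds adapt standard constructions from that area. Those results concern bounded losses and allow constant factors in front of $\log(1/\alpha)$. We treat arbitrary, unbounded likelihood ratios and obtain the exact factor one. For regions with probabilities bounded away from one, we also find the exact worst-case second term.

Section 2 defines the combinatorial parameters, and Section 3 states the results. Section 4 illustrates them and Section 5 discusses their scope. The proofs are collected in Section 6.

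## 2 Families of regions

Let $\mu$ be a $\sigma$-finite measure on $(\mathcal X,\mathcal F)$, and let $\mathcal A\subset\mathcal F$ be countable. A finite collection of sets is *irredundant* if each of them has a *private part*, not covered by the others, of positive measure. We use three parameters, each of which may be infinite.

- The *breadth* $b(\mathcal A)$ is the supremum of the sizes of irredundant subfamilies of $\mathcal A$.
- The *overlap* $k(\mathcal A)$ is the supremum of all $N$ such that, for some $A_1,\dots,A_N\in\mathcal A$, the complements $A_1^c,\dots,A_N^c$ are irredundant and have an intersection of positive measure.
- The *VC dimension* $V(\mathcal A)$ is the supremum of all $N$ such that some disjoint sets $D_1,\dots,D_N$ of positive measure are shattered. This means that for each selection of the $D_i$, some region contains the selected sets and is disjoint from the others.

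Breadth is a notion from lattice theory, and equals the star number centred at the empty set. Finite overlap is a covering property of Besicovitch type (see de Guzmán, 1975).

Selecting single sets $D_i$ shows that $V\le b$. Selecting all sets except $D_1$ and $D_i$, for $i\ge2$, shows that $V\le k+1$.

**Example.** Consider the regions $(-\infty,r)\cup(s,\infty)$ under Lebesgue measure. The union of finitely many of them is covered by one with the largest $r$ and one with the smallest $s$. Likewise, finitely many intervals with a common point are covered by two of them. Thus $b=k=2$.

The regions $\{x\in\mathbb R^2:x_1>r_1\text{ or }x_2>r_2\}$ also have breadth two. Their complements are lower quadrants. Finitely many such quadrants with distinct corners on the line $r_1+r_2=0$ are irredundant and have a common part. Thus $k=\infty$. $\diamond$

## 3 Simultaneous hypothesis testing

Let $X_1,\dots,X_n$ be independent with density $p$. Let $p_0,p_1$ be two forecast densities, with distributions $P_0,P_1$. For a region $A$, Holzmann and Klar (2016) consider
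$$H_0^A:\ p=p_0\ \text{ a.e. on }A\qquad\text{vs.}\qquad H_1^A:\ p=p_1\ \text{ a.e. on }A.$$
Put $\ell=p_1/p_0$ and $\kappa_A=P_1(A^c)/P_0(A^c)$. The difference of the censored likelihood scores is
$$T_A=\sum_{i=1}^n\log g_A(X_i),\qquad g_A=\ell\,1_A+\kappa_A1_{A^c}.$$

Fix $a\in(0,1]$, and admit the regions in
$$\mathcal A_a=\{A\in\mathcal A:\ P_0(A)<a,\ P_1(A)<a\}.$$
The choice $a=1$ excludes only regions of full probability. Write $T^*=\sup_{A\in\mathcal A_a}T_A$. Throughout, $0<\alpha\le1/6$ and $\Lambda=\log(1/\alpha)$. We also write $P_0$ and $\mathbb E_0$ for probabilities and expectations of samples from $p_0$.

A *procedure* consists of a test for each $A\in\mathcal A_a$. The tests may use the whole sample and may be jointly randomized. The procedure has *level* $\alpha$ if, under every $p$, it rejects some true $H_0^A$ with probability at most $\alpha$. It *attains* $c$ if, for each $A$ and each density in $H_1^A$, its test for $A$ is at least as powerful as $1\{T_A>c\}$. The *price* of the family is
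$$c_n=\inf\{c\ge0:\ \text{for all }p_0,p_1\text{ some procedure of level }\alpha\text{ attains }c\}.$$

The statistics $T_A$ belonging to true hypotheses have the same joint law as under $P_0$, because they depend only on the sample censored to the union of those regions. Using the tests $1\{T_A>c\}$ themselves therefore gives, for $c\ge0$,
$$P_0(T^*>c)\le\alpha\ \text{ for all }p_0,p_1\quad\Longrightarrow\quad c_n\le c.\tag{1}$$

To interpret the price, define the information in $A$ as
$$I_A=2n\Big(1-\int\sqrt{g_A}\,dP_0\Big)=n\int_A(\sqrt{p_1}-\sqrt{p_0})^2d\mu+n\Big(\sqrt{P_1(A^c)}-\sqrt{P_0(A^c)}\Big)^2.$$
This is $n$ times the squared Hellinger distance between the censored forecasts, so no test separates the hypotheses when $I_A$ is close to zero. Under $H_1^A$, Markov's inequality bounds the probability of $\{T_A\le c\}$ by $e^{(c-I_A)/2}$. A bounded price thus means that selection costs at most a constant factor in sample size.

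If the regions are nested, $e^{T_A}$ is a supermartingale under $P_0$ as $A$ grows. Ville's inequality then gives $P_0(T^*>\lambda)\le e^{-\lambda}$ and $c_n\le\Lambda$. Our main result covers every family.

**Theorem 1.** *Let $a=1$.*

1. *If $k(\mathcal A)<\infty$ and $b(\mathcal A)<\infty$, then $\sup_nc_n<\infty$.*
2. *If $k(\mathcal A)<\infty$ and $b(\mathcal A)=\infty$, then $1\le\liminf_n c_n/\log n\le\limsup_n c_n/\log n<\infty$.*
3. *If $k(\mathcal A)=\infty$, then $c_n=\infty$ for every $n$.*

The overlap acts through regions with very small complements. Excluding these changes the classification.

**Theorem 2.** *Let $a<1$.*

1. *If $b(\mathcal A)<\infty$, then $\sup_nc_n<\infty$.*
2. *If $b(\mathcal A)=\infty$ and $V(\mathcal A)<\infty$, then $1\le\liminf_n c_n/\log n\le\limsup_n c_n/\log n<\infty$.*
3. *If $V(\mathcal A)=\infty$, then $n\log\frac1{1-a}\le c_n\le n\log\frac{2-a}{1-a}+\Lambda$.*

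The bounded cases follow from extensions of Ville's inequality which keep its exponential rate.

**Theorem 3.** *Suppose that $b(\mathcal A)\le b$ for an integer $b\ge1$. The following bounds hold for all $n$, all $p_0,p_1$ and all $\lambda\ge0$.*

1. *If $k(\mathcal A)<\infty$, then, with $C$ depending only on $b$ and $k(\mathcal A)$,*
$$P_0(T^*>\lambda)\le C(1+\lambda)^Ce^{-\lambda}.$$
2. *If $a<1$, then, with $C$ depending only on $a$,*
$$P_0(T^*>\lambda)\le C^b(1+\lambda/b)^be^{-\lambda}.$$

One might expect the power $\lambda^{b-1}$ in part 2. It is correct for $b=1$, and it occurs in the bound of Campi and Garatti (2008) for random convex programs in dimension $b$. For every $b\ge2$, however, the power $b$ is needed.

**Theorem 4.** *Let $a<1$ and $b\ge2$, and put $\Lambda_b=\Lambda+b\log(1+\Lambda/b)$.*

1. *Every family of breadth at most $b$ satisfies $\sup_nc_n\le\Lambda_b+Cb$, where $C$ depends only on $a$.*
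2. *On $\mathbb R$ with Lebesgue measure there is a family of breadth at most $b$ such that*
$$\liminf_n\ \sup_{p_0,p_1}P_0(T^*>\lambda)\ge\tfrac38(1+\lambda/b)^be^{-\lambda},\qquad\lambda>0,$$
*and $\liminf_nc_n\ge\max(\Lambda_b-1,\,b)$.*

## 4 Illustrations

The table applies Theorems 1 and 2 to common choices of regions. The dominating measure is Lebesgue measure, the parameters are rational, and $d\ge2$. The VC dimension is finite in all rows but the last.

| regions | $b$ | $k$ | order of $c_n$, $a=1$ | order of $c_n$, $a<1$ |
|---|---|---|---|---|
| one tail | 1 | 1 | $1$ | $1$ |
| both tails | 2 | 2 | $1$ | $1$ |
| intervals | $\infty$ | 2 | $\log n$ | $\log n$ |
| $x_i>r_i$ for all $i\le d$ | $\infty$ | $d$ | $\log n$ | $\log n$ |
| $x_i>r_i$ for some $i\le d$ | $d$ | $\infty$ | $\infty$ | $1$ |
| half-spaces in $\mathbb R^d$ | $\infty$ | $\infty$ | $\infty$ | $\log n$ |
| finite unions of intervals | $\infty$ | $\infty$ | $\infty$ | $n$ |

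The values of $b$ and $k$ are found as in the example of Section 2. For half-spaces, use the half-planes below tangents of a convex parabola.

**Example.** A bounded price need not be negligible. Let $p_0$ be uniform on $(-2,2)$ and $p_1$ uniform on $(-1,1)$, and search over both tails. After multiplication by $n$, the $P_0$-masses below the sample minimum and above the sample maximum converge to independent standard exponential variables. Hence
$$\liminf_nP_0(T^*>\lambda)\ge(1+\lambda)e^{-\lambda}.$$
The critical value $\log20$ guarantees level 5% for one tail, but here it has a limiting error rate of more than 19%. $\diamond$

**Example.** The upper bounds do not extend to arbitrary forecasts that depend on past observations, even for one tail. Start with $J_0=(1,2)$. At time $t$, let $D_t$ be the middle third of $J_{t-1}$. The first forecast, which is correct, is the equal mixture of the uniform distributions on $(0,1)$ and $D_t$. The second is uniform on $(0,1)$. Let $J_t$ be the left third of $J_{t-1}$ if $X_t\in(0,1)$, and the right third otherwise.

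For $A=(r,\infty)$ with $r\in J_n$, the score difference at time $t$ is $\log2$ in the first case and zero in the second. The total is $\log 2$ times a binomial$(n,1/2)$ variable, and so grows linearly in favour of the wrong forecast. $\diamond$

## 5 Discussion and conclusions

For independent, identically distributed observations, the censored likelihood test tolerates a free choice of region at a bounded price exactly when breadth and overlap are both finite. In all other cases, no change of scoring rule or test gives a bounded price. Restricting the probabilities of the regions removes the condition on the overlap, but not the one on the breadth.

These are worst-case statements, and our constants are not meant for numerical use. For given forecasts one can simulate $T^*$ under $P_0$, and the theorems describe how large the resulting critical value can be.

We have not determined the best power of $\lambda$ in Theorem 3, part 1, or the best power for each individual family in part 2. For both tails and $a<1$ it lies between one and two. Nor do we treat the hypothesis that two misspecified forecasts have equal expected scores.

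## 6 Proofs

### Lower bounds

**Lemma 5.** *Let $\mathcal B\subset\mathcal A$. Suppose that every $A\in\mathcal B$ satisfies $P_1(A)=0$, $P_0(A)<a$ and $-n\log(1-P_0(A))\ge\lambda$. If, with $P_0$-probability greater than $\alpha$, some member of $\mathcal B$ contains no observation, then $c_n\ge\lambda$.*

*Proof.* Let $O_A$ be the event that $A$ contains no observation. On $O_A$ we have $T_A=-n\log(1-P_0(A))\ge\lambda$. The distribution $P_0(\cdot\mid A^c)$ belongs to $H_1^A$, and a sample from it has the law of a $P_0$-sample conditioned on $O_A$.

For $c<\lambda$, the test $1\{T_A>c\}$ has power one at this alternative. A procedure attaining $c$ must therefore reject $H_0^A$ on $O_A$, $P_0$-almost surely. Its familywise error under $P_0$ is at least $P_0(\bigcup_AO_A)>\alpha$. ∎

*Proof of the lower bounds in Theorems 1 and 2.*

*Infinite overlap, $a=1$.* Fix $c$ and choose $N>e^c$. Take irredundant complements $A_0^c,\dots,A_N^c$, with private parts $D_0,\dots,D_N$ and with an intersection $D$ of positive measure. Choose distributions $G_i\ll\mu$ on $D_i$ and $G\ll\mu$ on $D$. For $1\le i\le N$ put
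$$P_0=\Big(1-\frac1n\Big)G_0+\frac1{nN}\sum_{j=1}^NG_j,\qquad P_1=\Big(1-\frac1n\Big)G_0+\frac1nG,\qquad Q_i=\Big(1-\frac1n\Big)G_0+\frac1nG_i.$$
Then $A_i\in\mathcal A_1$, $\kappa_{A_i}=N$, and $Q_i$ belongs to $H_1^{A_i}$.

Let $K$ count the observations outside $D_0$. It is binomial$(n,1/n)$ under $P_0$ and under each $Q_i$. Under $Q_i$ we have $T_{A_i}=K\log N$, so $1\{T_{A_i}>c\}$ has power $\Pr(K\ge1)$.

The measures $N^{-1}\sum_iQ_i^{\otimes n}$ and $P_0^{\otimes n}$ agree on $\{K\le1\}$. For any procedure of level $\alpha$, the power of its test for $A_i$ at $Q_i$, averaged over $i$, is therefore at most $\alpha+\Pr(K\ge2)$. Attaining $c$ would require $\alpha\ge\Pr(K=1)\ge1/e$, which is false. Hence $c_n=\infty$.

*Infinite breadth.* For large $n$ put $\lambda_n=\log n-2\log\log n$, $N+1=\lceil n/\lambda_n\rceil$ and $u=1/(N+1)$. Take irredundant regions $A_0,\dots,A_N$. Let $P_0$ give mass $u$ to each private part, and let $P_1$ be concentrated on the private part of $A_0$.

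The number $Y$ of empty regions among $A_1,\dots,A_N$ satisfies
$$\mathbb E_0Y=N(1-u)^n\ge(1+o(1))\log n.$$
Since $(1-2u)^n\le(1-u)^{2n}$, its variance is at most its mean. Thus $P_0(Y>0)\to1$, and Lemma 5 gives $c_n\ge nu=(1+o(1))\log n$.

*Infinite VC dimension, $a<1$.* Let $D_0,\dots,D_N$ be shattered, where $N>n$, and let $0<a'<a$. Put $P_0(D_0)=1-a'$, $P_0(D_i)=a'/N$ for $i\ge1$, and $P_1(D_0)=1$. For almost every sample, some region contains all empty $D_i$ with $i\ge1$ and misses the remaining $D_i$. Its $P_0$-probability lies between $a'(1-n/N)$ and $a'$. Apply Lemma 5, and let $N\to\infty$ and $a'\uparrow a$. ∎

### A bound for maximized likelihood ratios

For the upper bounds we estimate $\mathbb E_0e^{\theta T^*}$, where $\theta=1-\varepsilon$ and $0<\varepsilon\le1/2$. By monotone convergence it suffices to treat finite subfamilies $\mathcal B\subset\mathcal A_a$. We delete from $\mathcal X$ the $\mu$-null atoms of the algebra generated by $\mathcal B$. The bounds on breadth, overlap and VC dimension then hold for $\mathcal B$ with "nonempty" in place of "of positive measure".

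Write
$$\nu=P_1-P_0,\qquad d\eta=(\sqrt{p_1}-\sqrt{p_0})^2d\mu,$$
so that $n\eta(A)\le I_A\le2n$. The inequality between weighted arithmetic and geometric means gives
$$\max(g^\theta,\varepsilon/2)\le(\theta-\varepsilon/2)g+\varepsilon\sqrt g+\varepsilon/2,\qquad g\ge0.$$
Since $\int g_A\,dP_0\le1$, it follows that
$$\Big(\int\max(g_A^\theta,\varepsilon/2)\,dP_0\Big)^n\le e^{-\varepsilon I_A/2}.\tag{2}$$

The next lemma bounds a Shtarkov (1987) sum. Chaining was applied to such sums by Cesa-Bianchi and Lugosi (2001), and was used to obtain sharp polynomial factors in tail bounds by Talagrand (1994). Here rejection sampling lets us chain in an empirical distance.

**Lemma 6.** *Let $f_A$, $A\in\mathcal B$, be finitely many functions with $0\le f_A\le\bar f$, where $\bar f\ge1$ and $\sigma=\int\bar f\,dP_0<\infty$. Suppose that $\rho_A=\int f_A\,dP_0\ge\rho$ for some $\rho\in(0,1]$. Let $m=\lceil8n\sigma/\rho\rceil$, let $Z_1,\dots,Z_m$ be independent with law $G=\bar fP_0/\sigma$, and put*
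$$D(A,B)=\sum_{j=1}^m\big(\log f_A(Z_j)-\log f_B(Z_j)\big)^2.$$
*A term is zero if both values of $f$ vanish, and infinite if exactly one does.*

*Let $v,\delta_0>0$, and let $R$ be a function of the $Z_j$. Suppose that, for all $\delta\in(0,\delta_0]$, every subfamily with pairwise values $D>\delta$ has at most $(R/\delta)^v$ members. Then*
$$\mathbb E_0\max_{A\in\mathcal B}\prod_{i=1}^n\frac{f_A(X_i)}{\rho_A}\le2e^{6\delta_0}\,\mathbb E(16R/\delta_0)^v.$$

We shall also use that, with this choice of $m$,
$$m\int\varphi\,dG\le\frac{9n}{\rho}\int\varphi\bar f\,dP_0,\qquad\varphi\ge0.\tag{3}$$

*Proof. Step 1: rejection sampling.* Given the $Z_j$, let $Q_A$ be the law on $\{0,1\}^m$ of independent indicators with success probabilities
$$r_{A,j}=\frac{f_A(Z_j)}{2\bar f(Z_j)}\le\frac12.$$
Accept $Z_j$ when its indicator is one. Unconditionally, the number accepted is binomial with mean at least $4n$. By Chebyshev's inequality it is at least $n$ with probability at least $1/2$. Given the indicators, the accepted points are independent with law $F_A=f_AP_0/\rho_A$.

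Partition $\mathcal X^n$ into sets $E_A$ on which the maximum in the lemma is attained at $A$. Then
$$\tfrac12F_A^{\otimes n}(E_A)\le\mathbb E\sum_sQ_A(s)\,1\{\text{at least $n$ points are accepted, and the first $n$ lie in }E_A\}.$$
The $E_A$ are disjoint. Summing over $A$ bounds the left side in the lemma by $2\,\mathbb E\sum_s\max_AQ_A(s)$. From now on we fix the $Z_j$.

*Step 2: one link.* If $D(A,B)$ and $D(B,B')$ are finite, then $Q_A,Q_B,Q_{B'}$ have the same support. We claim that, summing over this support,
$$\sum_sQ_{B'}(s)\Big(\frac{Q_A(s)}{Q_B(s)}\Big)^q\le\exp\Big(q^2D(A,B)+\tfrac12D(B,B')\Big),\qquad q>0.\tag{4}$$

Consider a coordinate with positive success probabilities. Put $x=|\log(r_{A,j}/r_{B,j})|$ and $y=|\log(r_{B,j}/r_{B',j})|$. The contribution $\Delta$ of this coordinate to $\log(Q_A/Q_B)$ satisfies $|\Delta|\le x$, since the success probabilities are at most $1/2$. Its mean under $Q_B$ is nonpositive. As $|r_{B,j}-r_{B',j}|\le y/2$, its mean under $Q_{B'}$ is at most $xy$. Hoeffding's lemma gives
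$$\log\mathbb E_{Q_{B'}}e^{q\Delta}\le qxy+q^2x^2/2\le q^2x^2+y^2/2.$$
Summing over the coordinates proves (4).

*Step 3: chaining.* Let $\mathcal N_l$ be a maximal subfamily with pairwise values $D>4^{-l}\delta_0$. For large $J$, every $Q_A$ is represented in $\mathcal N_J$. Give each $A_l\in\mathcal N_l$, $l\ge1$, a parent $A_{l-1}\in\mathcal N_{l-1}$ with $D(A_l,A_{l-1})\le4^{1-l}\delta_0$. Since $\sqrt D$ satisfies the triangle inequality, the ancestor $A_0$ satisfies $D(A_{l-1},A_0)\le4\delta_0$. On the common support,
$$Q_{A_J}=Q_{A_0}^{2^{-J}}\prod_{l=1}^J\Big[Q_{A_0}\big(Q_{A_l}/Q_{A_{l-1}}\big)^{2^l}\Big]^{2^{-l}}.$$

Let $u_0=\sum_{A_0\in\mathcal N_0}Q_{A_0}$. Let $u_l$ be the sum of the $l$-th square bracket over $A_l\in\mathcal N_l$, each term being zero off its support. Then
$$\max_AQ_A\le u_0^{2^{-J}}\prod_{l=1}^Ju_l^{2^{-l}}.$$
By (4), $\sum_su_l(s)\le e^{6\delta_0}(4^lR/\delta_0)^v$ for $l\ge1$, and this also holds for $l=0$. The exponents sum to one, and $\sum_ll2^{-l}\le2$. Hölder's inequality completes the proof. ∎

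### Regions of arbitrary probability

Put $\Gamma=\max_{A\in\mathcal B}|g_A-1|$.

**Lemma 7.** *Let $\mathcal B$ have VC dimension at most $V$. Suppose that $\Gamma\le F_1+F_2$ for nonnegative functions with $\int F_1^2dP_0\le s$ and $P_0(F_2>t)\le s/t$ for all $t>0$. Then, with $C$ depending only on $V$,*
$$\mathbb E_0\max_{A\in\mathcal B}e^{\theta T_A+\varepsilon I_A/2}\le C\Big(\frac{1+ns}{\varepsilon}\Big)^C.$$

*Proof.* We apply Lemma 6 with $f_A=\max(g_A^\theta,\varepsilon/2)$, $\bar f=\max(1,\max_Af_A)$, $\rho=\varepsilon/2$ and $\delta_0=1$. Put
$$\Phi=\max_A|\log f_A|,\qquad W=\sum_j\Phi(Z_j)^2.$$

The function $\log f_A$ equals a fixed function on $A$ and a constant on $A^c$. By Sauer's lemma, the subgraphs of these functions cut out at most $(N+1)^{V+1}$ subsets of any $N$ points. Their VC dimension is thus at most an integer $v\ge1$ depending only on $V$.

By van der Vaart and Wellner (1996, Theorem 2.6.7), such a class is covered by $C_vt^{-2v}$ balls of radius $t\|\Phi\|_{L^2(Q)}$ in $L^2(Q)$, for every $t\in(0,1)$ and every probability measure $Q$ for which this norm is positive. Taking the empirical measure of the $Z_j$ verifies the hypothesis of Lemma 6 with $R=C(1+W)$.

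It remains to bound $\mathbb EW^v$. Let $\psi(t)=\min(t^2,t^{1-\varepsilon/2})$. This function is increasing, and $\psi(2t)\le4\psi(t)$. Hence
$$\int\psi(\Gamma)\,dP_0\le4s+4s\int_0^\infty\frac{\psi'(t)}t\,dt\le\frac{Cs}\varepsilon.$$

Fix an integer $1\le r\le v$. Where $\Gamma\le1$, we have $\Phi\le2\Gamma/\varepsilon$ and $\bar f\le2$. Where $\Gamma>1$, we have $\bar f\le(2\Gamma)^{1-\varepsilon}$ and
$$\Phi\le\max\big(\log(2/\varepsilon),\log(2\Gamma)\big)\le(4r/\varepsilon)(2\Gamma)^{\varepsilon/(4r)}.$$
In both cases $\Phi^{2r}\bar f\le C\varepsilon^{-2r}\psi(\Gamma)$. By (3),
$$m\int\Phi^{2r}dG\le C\varepsilon^{-2r-2}ns\le C\big(\varepsilon^{-4}(1+ns)\big)^r.$$

Expanding $W^v$ and grouping equal indices gives $\mathbb EW^v\le C(\varepsilon^{-4}(1+ns))^v$. The claim follows from Lemma 6 and (2). ∎

The overlap enters in the following bound on $\Gamma$.

**Lemma 8.** *Let $\mathcal B$ have overlap at most $k$, where $k\ge1$, and let $U=\bigcup_{A\in\mathcal B}A$. Suppose that $\eta(U)\le s$ and that $I_A\le ns$ for all $A\in\mathcal B$. Then $\Gamma\le F_1+F_2$ for nonnegative functions with*
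$$\int F_1^2dP_0\le Cks,\qquad P_0(F_2>t)\le Cks/t\quad(t>0),$$
*where $C$ is an absolute constant.*

*Proof.* For a finite measure $\xi$ define the maximal function
$$M\xi(x)=\max\{\xi(A^c)/P_0(A^c):\ A\in\mathcal B,\ x\in A^c\},$$
with $\max\emptyset=0$. The set $\{M\xi>t\}$ is the union of the complements with $\xi(A^c)>tP_0(A^c)$. In an irredundant subcover, each point lies in at most $k$ sets. Therefore
$$P_0(M\xi>t)\le k\,\xi(\mathcal X)/t.\tag{5}$$
For a function $w\ge0$, apply (5) at height $t/2$ to the measure $w1\{w>t/2\}P_0$, and integrate against $2t\,dt$. This gives
$$\int\big(M(wP_0)\big)^2dP_0\le8k\int w^2dP_0.\tag{6}$$

Now take $w=|\sqrt\ell-1|1_U$, so that $\int w^2dP_0\le s$. Let $\eta_U$ be the restriction of $\eta$ to $U$. The inequality
$$|y-x|\le2\sqrt x\,|\sqrt y-\sqrt x|+(\sqrt y-\sqrt x)^2\tag{7}$$
shows that $|\nu|\le2wP_0+\eta_U$ on $U$.

For $A\in\mathcal B$, both $|\nu|(A^c\cap U)$ and $|\nu(A^c)|$ are at most $2\sqrt{sP_0(A^c)}+s$. The first bound follows from the Cauchy–Schwarz inequality, and the second from (7) and $I_A\le ns$. Since $U^c\subset A^c$ for every $A\in\mathcal B$, we obtain
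$$|\nu(U^c)|\le4\sqrt{s\pi}+2s,\qquad\pi=\min_{A\in\mathcal B}P_0(A^c)>0.$$

If $U^c$ is empty, put $J=0$. Otherwise put $J=M\xi$ for a probability measure $\xi$ on $U^c$, so that $J\ge1/P_0(A^c)$ on each $A^c$. In either case $J\le1/\pi$ and $P_0(J>t)\le k/t$. Consequently $\int J^2dP_0\le2k/\pi$.

On $A$ we have $|g_A-1|\le2w+w^2$. On $A^c$ we have
$$|g_A-1|=\frac{|\nu(A^c)|}{P_0(A^c)}\le2M(wP_0)+M\eta_U+(4\sqrt{s\pi}+2s)J.$$
By (5), (6) and Markov's inequality, the functions
$$F_1=2w+2M(wP_0)+4\sqrt{s\pi}\,J,\qquad F_2=w^2+M\eta_U+2sJ$$
have the required properties. ∎

*Proof of Theorem 3, part 1.* Split $\mathcal B$ into the subfamilies with $(i-1)/\varepsilon\le I_A<i/\varepsilon$, $i\ge1$. The union of the $i$-th subfamily is the union of at most $b$ of its members. Thus Lemma 8 applies to it with $s=bi/(n\varepsilon)$. Since $V\le b$, Lemma 7 gives
$$\mathbb E_0\max_{A\in\mathcal B}e^{\theta T_A}\le\sum_{i\ge1}e^{-(i-1)/2}\,C(i/\varepsilon)^C\le C'\varepsilon^{-C}.$$
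For $\lambda\ge2$, apply Markov's inequality with $\varepsilon=1/\lambda$. Smaller $\lambda$ are covered by enlarging the constant. ∎

### The sharp power of $\lambda$

We need three consequences of finite breadth. The first uses the counting method of Clarkson and Shor (1989). The second is a packing bound in the spirit of Haussler (1995), obtained from the sampling identity of Gärtner and Welzl (2001). The third uses shifted symmetrization, as in Zhivotovskiy and Hanneke (2018).

The *trace* of a set on a finite list of points is the set of positions in the list whose points it contains.

**Lemma 9.** *Let $\mathcal B$ have breadth at most $b$.*

1. *On any finite list, the distinct traces $\tau$ of members of $\mathcal B$ satisfy $\sum_\tau(1-u)^{|\tau|}\le u^{-b}$ for $0<u<1$. For $N>0$, at most $(e(1+N/b))^b$ of them have size at most $N$.*
2. *Let $h$ be a finite measure, and call the points of some finite list heavy. Suppose that each $A\in\mathcal B$ has $h(A)\le W$ and contains at most $W$ heavy points, where $W\ge b\ge\delta>0$. Consider a subfamily in which, for all $A\ne B$, the set $A\triangle B$ contains a heavy point or satisfies $h(A\triangle B)>\delta$. It has at most $(200W/\delta)^b$ members.*
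3. *Let $Z_1,\dots,Z_m$ be independent, let $0\le\omega\le1$, and put $\hat h(A)=\sum_j\omega(Z_j)1_A(Z_j)$. Then $Y=\max_A\big(\hat h(A)-2\mathbb E\hat h(A)\big)$ satisfies $\mathbb E(5/4)^Y\le19^b$.*

*Proof.* Ad 1. For each trace $\tau$, choose a minimal set $R_\tau$ of positions outside $\tau$ which meets every trace not contained in $\tau$. By minimality, each element of $R_\tau$ is the only element of $R_\tau$ in some trace. The corresponding regions are irredundant, so $|R_\tau|\le b$.

Select positions independently with probability $u$. Consider the event that all of $R_\tau$ and none of $\tau$ is selected. It has probability at least $u^b(1-u)^{|\tau|}$. If the events for $\tau$ and $\tau'$ both occur, then each trace is contained in the other. The events are therefore disjoint, which proves the first claim. For the second, take $u=b/(N+b)$.

Ad 2. Let $\Pi$ be a Poisson process of intensity $th$, where $t=8b/\delta$, on the atoms generated by $\mathcal B$. We regard it as a list of points. For $A\in\mathcal B$, let $\hat A$ be the union of the members of $\mathcal B$ which contain no point of $\Pi$ outside $A$.

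Call a point of $\Pi$ outside $A$ exposed if some member contains it but contains no other point of $\Pi$ outside $A$. Members witnessing different exposed points are irredundant, so at most $b$ points are exposed. A point is exposed exactly when it lies in the set $\hat A\setminus A$ computed after deleting that point. The Mecke formula for Poisson processes thus gives
$$t\,\mathbb Eh(\hat A\setminus A)=\mathbb E(\text{number of exposed points})\le b.$$

Call $A$ good if $h(\hat A\setminus A)\le\delta/2$ and $A$ contains at most $4tW$ points of $\Pi$. By Markov's inequality this has probability at least $1/2$. Fix a realization for which at least half of the subfamily is good.

If two good sets $A,B$ have the same trace on $\Pi$, then $B\subset\hat A$ and $A\subset\hat B$, so $h(A\triangle B)\le\delta$. Hence the good members of the subfamily have distinct traces on the list formed by $\Pi$ and the heavy points. These traces have size at most $4tW+W\le33bW/\delta$. By part 1, the subfamily has at most $2(34eW/\delta)^b\le(200W/\delta)^b$ members.

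Ad 3. Mark each $Z_j$ independently with probability $\omega(Z_j)$. Let $N(A)$ count the marked points in $A$, and let $N'(A)$ be the same count for an independent copy of the marked sample. Jensen's inequality gives
$$\mathbb E(5/4)^Y\le\mathbb E\max_A(5/4)^{N(A)-2N'(A)}.$$

Swap each point and its mark with their copies, independently with probability $1/2$. This leaves the joint law unchanged. Condition on the samples before swapping, and bound the maximum by the sum over the traces $\tau$ on all marked points.

A pair with one point in $\tau$ contributes the mean factor $(5/4+16/25)/2=0.945$. A pair with both points in $\tau$ contributes $4/5\le0.945^2$. By part 1, the conditional expectation is at most $\sum_\tau0.945^{|\tau|}\le19^b$. ∎

*Proof of Theorem 3, part 2.* In this proof, constants depend only on $a$. Suppose first that $I_A\le L$ for all $A\in\mathcal B$, where $L\ge b$. We show that
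$$\mathbb E_0\max_{A\in\mathcal B}e^{\theta T_A+\varepsilon I_A/2}\le(CL/b)^b.\tag{8}$$

We have $1-a\le\kappa_A\le1/(1-a)$ and
$$\int g_A^\theta\,dP_0\ge P_0(A^c)^{\varepsilon}P_1(A^c)^\theta\ge1-a.$$
We may therefore use Lemma 6 with $f_A=g_A^\theta$, $\bar f=(1+\ell^\theta)/(1-a)$ and $\rho=1-a$. Then $m\le Cn$. Put
$$\omega=\min(1,\ \log^2\ell+L/n),\qquad h=n\eta+LP_0+\hat h,$$
with $\hat h$ as in Lemma 9. Call $Z_j$ heavy if $\omega(Z_j)=1$.

*Comparison of distances.* The Cauchy–Schwarz inequality gives $|\nu|(E)\le2\sqrt{\eta(E)}$ for every set $E$. Since $\kappa_A=1-\nu(A)/P_0(A^c)$, it follows that $\log^2\kappa_A\le CL/n$. Moreover,
$$n\log^2\frac{\kappa_A}{\kappa_B}\le Cn\big(|\nu|(A\triangle B)+|\nu(A)|P_0(A\triangle B)\big)^2\le C\big(n\eta(A\triangle B)+LP_0(A\triangle B)\big).$$

Suppose that $A\triangle B$ contains no heavy point. Points in $A\cap B$ contribute nothing to $D(A,B)$. Each point outside $A\cup B$ contributes at most $\log^2(\kappa_A/\kappa_B)$. Each point $Z_j\in A\triangle B$ contributes at most $C(\log^2\ell(Z_j)+L/n)=C\omega(Z_j)$. Thus $D(A,B)\le K\,h(A\triangle B)$ for a constant $K\ge1$.

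Put $W=\max(b,\max_Ah(A))$. Each region contains at most $W$ heavy points. Part 2 of Lemma 9, applied with $\delta/K$, verifies the hypothesis of Lemma 6 with $v=\delta_0=b$ and $R=200KW$.

*Moments of $W$.* The elementary inequality
$$\min(1,\log^2x)(2+x)\le C(\sqrt x-1)^2,\qquad x\ge0,$$
together with (3) gives $\mathbb E\hat h(A)\le C(n\eta(A)+L)\le CL$. Hence $W\le CL+Y_+$, with $Y$ as in part 3 of Lemma 9. Since $Y_+^b\le(Cb)^b(5/4)^Y$ and $L\ge b$, we obtain $\mathbb EW^b\le(CL)^b$. Lemma 6 and (2) now prove (8).

*Conclusion.* Split a general $\mathcal B$ according to $(i-1)b/\varepsilon\le I_A<ib/\varepsilon$, $i\ge1$. By (8),
$$\mathbb E_0\max_{A\in\mathcal B}e^{\theta T_A}\le(C/\varepsilon)^b\sum_{i\ge1}\big(ie^{-(i-1)/2}\big)^b\le(C'/\varepsilon)^b.$$
For $\lambda\ge2b$, Markov's inequality with $\varepsilon=b/\lambda$ gives
$$P_0(T^*>\lambda)\le(eC'\lambda/b)^be^{-\lambda}.$$
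For $\lambda<2b$ the assertion holds as soon as $C\ge e^2$. ∎

### The remaining assertions

*Proof of the upper bounds in Theorems 1 and 2.* Part 1 of each theorem follows from Theorem 3 and (1).

For part 2, the VC dimension is finite in both theorems, since $V\le k+1$. If $k<\infty$, Lemma 8 applies to every finite subfamily with $s=2$. If $a<1$, then $\Gamma\le\ell+1/(1-a)$, and this function has $P_0$-mean at most $(2-a)/(1-a)$. In either case, Lemma 7 with $\varepsilon=1/2$ gives $\mathbb E_0e^{T^*/2}\le Cn^C$, uniformly in $p_0,p_1$. Markov's inequality and (1) yield $c_n=O(\log n)$.

For part 3 of Theorem 2, the bound $g_A\le\ell+1/(1-a)$ gives $\mathbb E_0e^{T^*}\le\big((2-a)/(1-a)\big)^n$. Apply Markov's inequality and (1) again. ∎

*Proof of Theorem 4.* Ad 1. For $\lambda=\Lambda_b+Kb$ we have $1+\lambda/b\le(2+K)(1+\Lambda/b)$. The bound in Theorem 3, part 2, is then at most $\alpha\big(C(2+K)e^{-K}\big)^b$. This is at most $\alpha$ for some $K$ depending only on $a$.

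Ad 2. Let $D_j=[j,j+1)$ for $j\in\mathbb Z$. Call a set $E$ of $b$ nonzero integers admissible if it contains an odd number of negative integers and at least one positive integer. Parity constructions of this kind are familiar from Turán's problem for hypergraphs. Let $\mathcal A$ consist of the regions
$$A_E=\mathbb R\setminus\Big(D_0\cup\bigcup_{j\in E}D_j\Big),\qquad E\text{ admissible}.$$

Suppose that $A_{E_0},\dots,A_{E_b}$ are irredundant. Then there are integers $j_0,\dots,j_b$ such that $j_i\in E_l$ exactly when $i\ne l$. They are distinct, so $E_i=\{j_0,\dots,j_b\}\setminus\{j_i\}$. Both signs occur among them, since both occur in $E_0$. Removing a negative integer and removing a positive one leave different parities of negative integers, which contradicts admissibility. Thus the breadth is at most $b$.

Fix $\lambda>0$ and let $n$ be large. Let $P_1$ be uniform on $D_0$. Let $P_0$ give mass $\lambda/(n(2n-b))$ to each $D_j$ with $0<|j|\le n$, and the remaining mass to $D_0$. For admissible $E$ in this range, $P_1(A_E)=0$ and $P_0(A_E)=\lambda/n<a$. If such a region contains no observation, then $T_{A_E}>\lambda$.

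The number $K$ of observations outside $D_0$ converges in law to a Poisson variable with mean $\lambda$. Given $K$, their cell indices are independent and uniform. If $K\le b$, add $b-K$ further independent uniform indices. The probability that the resulting $b$ indices are distinct and form an admissible set $E$ tends to $1/2$ for even $b$, and to $1/2-2^{-b}$ for odd $b$. Both limits are at least $3/8$. On this event $A_E$ contains no observation. Therefore
$$\liminf_nP_0(\text{some such }A_E\text{ is empty})\ge\frac38e^{-\lambda}\sum_{j=0}^b\frac{\lambda^j}{j!}\ge\frac38(1+\lambda/b)^be^{-\lambda}.\tag{9}$$
This proves the first claim.

Since $\Lambda\ge\log6$ and $b\ge2$, we have $\Lambda_b-1\ge\Lambda$. At $\lambda=\Lambda_b-1$, the right side of (9) is thus at least $3e\alpha/8>\alpha$. At $\lambda=b$, the middle term is at least $3/16>\alpha$, because $b$ is a median of the Poisson distribution with mean $b$. Lemma 5 gives $\liminf_nc_n\ge\max(\Lambda_b-1,b)$. ∎
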